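# ∃ℝ-complete cases of the pooling problem and its exact approximation threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the pooling problem is complete for the existential theory of the reals (∃ℝ). For every $n\ge2$, it is ∃ℝ-hard even to approximate the problem with $n$ outputs within any factor smaller than $n$. The polynomial time $n$-approximation of Dey and Gupte is therefore optimal unless P = NP. Unless NP = ∃ℝ, no efficiently constructed mixed-integer linear program improves on it either. Completeness persists with two pools, with two inputs and one quality, and with one quality and all in- and out-degrees at most two. The last case answers two questions of Haugland and of Boland, Kalinowski and Rigterink. For networks without arc capacities, we classify every combination of bounds on the numbers of inputs, pools, outputs and qualities as being in NP or ∃ℝ-complete.

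**Keywords** Pooling problem · Computational complexity · Existential theory of the reals · Approximation

## 1 Introduction, motivation and problem definition

In the pooling problem, introduced by Haverly [13], raw materials are mixed in pools and then mixed again into products that must meet quality specifications. Many methods for this nonconvex problem combine a discrete choice with linear programming. Boland, Kalinowski and Rigterink [6] treat one pool by choosing the outputs that receive flow and solving a linear program for each choice. Larger networks are often handled by mixed-integer linear programs (MILPs) that restrict or relax the problem [8].

NP-hardness does not limit what such methods can express, because MILPs are themselves NP-hard. The relevant question is whether the pooling problem, or a good approximation of it, belongs to NP. We show that, unless NP = ∃ℝ, the answer is no as soon as there is a second pool. Under the same assumption, in general networks no efficiently constructed MILP has a better worst-case guarantee than serving only the most profitable output.

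We use the model of [6]. A network has inputs $I$, pools $L$, outputs $J$ and arcs $A\subseteq(I\times L)\cup(L\times J)$, and $K$ is a set of qualities. The data are rational. They consist of arc costs $c_a$, vertex capacities $C_v$, optional arc capacities $u_a$, input qualities $\lambda_{ik}$ and output bounds $\mu_{jk}$.

A *flow* assigns values $x_{i\ell}\ge0$ and $y_{\ell j}\ge0$ to the arcs, is conserved at each pool and respects all capacities. Variables of absent arcs are zero. We write $T_v$ for the total flow through a vertex $v$. The flow is *feasible* if there are pool qualities $p_{\ell k}$ with

$$\sum_{i}\lambda_{ik}x_{i\ell}=p_{\ell k}T_\ell\qquad(\ell\in L,\ k\in K),\tag{1}$$

$$\sum_{\ell}p_{\ell k}y_{\ell j}\le\mu_{jk}T_j\qquad(j\in J,\ k\in K).\tag{2}$$

The *profit* of a flow is the negative of its cost, and $\mathrm{OPT}\ge0$ is the largest profit of a feasible flow. The decision problem asks whether $\mathrm{OPT}\ge B$ for a given rational $B$. A *$\rho$-approximation* is a number between $\mathrm{OPT}/\rho$ and $\mathrm{OPT}$. We write $[N]=\{1,\dots,N\}$.

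The class ∃ℝ consists of the problems that reduce in polynomial time to deciding whether a system of polynomial equations and inequalities with integer coefficients has a real solution. It is known that NP ⊆ ∃ℝ ⊆ PSPACE [7], and the first inclusion is widely believed to be strict; see [16] for a survey. By (1) and (2), the pooling problem lies in ∃ℝ. Our completeness proofs therefore only need to establish hardness.

The amount of material from input $i$ that reaches output $j$ is

$$z_{ij}=\sum_{\ell:\,T_\ell>0}\frac{x_{i\ell}\,y_{\ell j}}{T_\ell}.\tag{3}$$

We have $\sum_i z_{ij}=T_j$, and a flow is feasible if and only if

$$\sum_i(\lambda_{ik}-\mu_{jk})z_{ij}\le0\qquad(j\in J,\ k\in K).\tag{4}$$

An output $j$ is *active* if $T_j>0$. Its *composition* is then the vector with entries $\zeta_{ij}=z_{ij}/T_j$, $i\in I$.

## 2 Known and new complexity results

Alfaki and Haugland [2] proved strong NP-hardness with one pool. The one-pool problem becomes polynomial when the number of qualities, outputs or inputs is bounded [2, 6, 12]. Haugland [11] proved strong NP-hardness with one quality and either two inputs or two outputs. He also proved it when all in-degrees, or all out-degrees, are at most two. Whether these two sparse cases become polynomial with one quality are open problems 2 and 3 in [6], where they are attributed to Haugland. Further tractable cases appear in [3], and [14] is a survey.

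For $n$ outputs, Dey and Gupte [8] gave a polynomial time $n$-approximation. They ruled out polynomial time factors $n^{1-\varepsilon}$ unless NP has randomized polynomial time algorithms. They also showed that $n$ is the worst-case ratio of the usual piecewise-linear relaxations. These results leave room for an algorithm with factor $n/2$, and for much better MILPs of other kinds.

Table 1 compares this with our results. We know of no earlier ∃ℝ-hardness result for pooling. Irrational solutions in general polynomial optimization are studied in [5]. Stade [18] recently proved a PCP theorem for ∃ℝ, which gives ∃ℝ-hardness of approximating a constraint satisfaction problem within some constant. Our gaps are obtained directly and do not use a PCP theorem.

**Table 1.** Complexity of the pooling problem. Here sNP means strongly NP-hard, and * means that pool-to-output arcs have no capacities.

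| Case | Known | This paper |
|---|---|---|
| one input or one output | polynomial | |
| one pool | sNP | in NP (Lemma 6) |
| $n\ge2$ outputs | sNP; factor $n$ is polynomial | every factor below $n$ is ∃ℝ-hard (Theorem 1) |
| two pools | sNP | factor $n^{1-\varepsilon}$ is ∃ℝ-hard (Theorem 2) |
| one quality, in-degrees ≤ 2 | open | ∃ℝ-complete (Theorem 3) |
| one quality, out-degrees ≤ 2 | open | ∃ℝ-complete (Theorem 3) |
| one quality, two inputs | sNP | ∃ℝ-complete (Theorem 4) |
| one quality, two outputs | sNP | in NP* (Lemma 7) |

Theorem 5 gives the full classification. Theorems 1–4 do not use arc capacities.

## 3 Two hard systems of equations

Our starting point is the problem ETR-INV. It asks whether equations of the forms $\xi=1$, $\xi+\xi'=\xi''$ and $\xi\xi'=1$ have a common solution with all variables in $[1/2,2]$. Abrahamsen, Adamaszek and Miltzow [1] proved that it is ∃ℝ-complete. We need two variants.

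A *sparse system* has variables $\xi_1,\dots,\xi_N\in[1/2,2]$ and equations of three types:

$$\text{(A)}\ \ \xi_r+\xi_s=\tfrac52,\qquad\text{(B)}\ \ \xi_r+\xi_s+\xi_t=\tfrac52,\qquad\text{(C)}\ \ \xi_r\xi_s=1.$$

The variables within an equation are distinct. Each variable occurs in at most three equations, at least one of which has type (A). We write $r\in e$ if $\xi_r$ occurs in equation $e$.

**Lemma 1.** *Solvability of sparse systems is ∃ℝ-hard.*

*Proof.* In an instance of ETR-INV, replace $\xi=1$ by $\xi\xi=1$, and write each addition as $\xi+\xi'+(\frac52-\xi'')=\frac52$. For a variable $\xi$ with $d\ge1$ occurrences, introduce variables $\xi^{(1)},\dots,\xi^{(2d)}$ and equations $\xi^{(s)}+\xi^{(s+1)}=\frac52$ for $s\in[2d-1]$. The odd copies represent $\xi$. The even copies represent $\frac52-\xi$, which also ranges over $[1/2,2]$. Use $\xi^{(2s-1)}$ or $\xi^{(2s)}$, as appropriate, for the $s$-th occurrence. ∎

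A *product system* consists of polytopes $\mathcal P\subseteq\mathbb R^m$ and $\mathcal Q\subseteq\mathbb R^{2m}$ given by rational inequalities. These include the lower bound $1/D$ and the upper bound $D$ on every coordinate, for some integer $D\ge1$. A *solution* is a triple $(f,g,h)$ with

$$f\in\mathcal P,\qquad(g,h)\in\mathcal Q,\qquad f_rg_r=h_r\quad(r\in[m]).$$

Note that no linear constraint links $f$ with $(g,h)$.

**Lemma 2.** *Solvability of product systems is ∃ℝ-hard, even for $D=2$.*

*Proof.* Given a sparse system, use one index $r$ for each variable and one index $e$ for each equation of type (C). In $\mathcal P$, require that $f_1,\dots,f_N$ satisfy the equations of types (A) and (B). In $\mathcal Q$, require $g_r=1$ for $r\in[N]$. For an equation $e$ of the form $\xi_r\xi_s=1$, require $f_e=f_r$ in $\mathcal P$, and $g_e=h_s$ and $h_e=1$ in $\mathcal Q$.

The product equations with indices $r\in[N]$ say that $h_r=f_r$. The one with index $e$ then says that $f_rf_s=1$. So the two systems are equivalent. ∎

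## 4 The pooling problem with $n$ outputs

When the number of qualities is unrestricted, each output can prescribe its own polyhedron of compositions.

**Lemma 3.** *Suppose that each output is given a finite list of rational linear inequalities. With one quality per inequality, one can arrange that a flow is feasible if and only if the composition of every active output satisfies its list.*

*Proof.* For an inequality $\sum_i a_i\zeta_{ij}\le b$ at output $j$, create a quality $k$ with $\lambda_{ik}=a_i$, $\mu_{jk}=b$, and $\mu_{j'k}=\max_i a_i$ for $j'\ne j$. Now apply (4). ∎

Negative values are inessential, because adding a constant to all values and bounds of one quality does not change (4).

**Theorem 1.** *For every fixed $n\ge2$, it is ∃ℝ-hard to distinguish between $\mathrm{OPT}=n$ and $\mathrm{OPT}\le1$ in instances with $n$ outputs. This holds even if all vertex capacities are $1$, the profit is the total flow, and all pools have in- and out-degree at most two.*

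*In particular, the problem with two outputs is ∃ℝ-complete, and computing a $\rho$-approximation with $n$ outputs is ∃ℝ-hard for every $\rho<n$.*

*Proof.* Take a product system, and let $J=[n]$ and $M=2Dmn$. For each pair $j<j'$ of outputs we build a separate *block* with pools $\ell_1,\dots,\ell_m$. Pool $\ell_r$ feeds $j$ and $j'$. It is fed by two inputs $i_r$ and $i'_r$ that have no other arcs. Using Lemma 3, we require at output $j$ that

$$M\zeta_{i_rj}=1\quad(r\in[m]),\qquad(M\zeta_{i'_rj})_{r\in[m]}\in\mathcal P,\tag{5}$$

and at output $j'$ that

$$\big((M\zeta_{i_rj'})_{r\in[m]},\ (M\zeta_{i'_rj'})_{r\in[m]}\big)\in\mathcal Q.\tag{6}$$

Each output also has its own filler input, joined to it through its own pool. All vertex capacities are $1$ and the profit is $\sum_jT_j$. The construction takes time polynomial in $n$ and the size of the system.

Suppose that $(f,g,h)$ is a solution. In every block, let $\ell_r$ receive $(1+g_r)/M$ from $i_r$ and $f_r(1+g_r)/M$ from $i'_r$. Let it send $(1+f_r)/M$ to $j$ and $g_r(1+f_r)/M=(g_r+h_r)/M$ to $j'$. By (3),

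$$M(z_{i_rj},z_{i'_rj})=(1,f_r),\qquad M(z_{i_rj'},z_{i'_rj'})=(g_r,h_r).$$

Each arc leaving a block carries at most $2D/M=1/(mn)$. Hence the capacities within the blocks are respected, and each output receives at most $(n-1)/n$ from its $n-1$ blocks. Use the fillers to make $T_j=1$ for all $j$. Then (5) and (6) hold, so $\mathrm{OPT}=n$.

Conversely, a feasible flow with profit greater than $1$ has two active outputs $j<j'$. In their block, define

$$f_r=M\zeta_{i'_rj},\qquad g_r=M\zeta_{i_rj'},\qquad h_r=M\zeta_{i'_rj'}.$$

Then $f\in\mathcal P$ and $(g,h)\in\mathcal Q$. The inputs $i_r$ and $i'_r$ feed only $\ell_r$. By (3), both $(1,f_r)$ and $(g_r,h_r)$ are therefore multiples of $(x_{i_r\ell_r},x_{i'_r\ell_r})$. It follows that

$$f_r=x_{i'_r\ell_r}/x_{i_r\ell_r}\qquad\text{and}\qquad h_r=f_rg_r.\tag{7}$$

So the system is solvable, and Lemma 2 completes the proof. ∎

The factor $n$ itself is attainable [8]. An optimal flow splits into $n$ feasible flows, one for each output, and the best flow to a single output is found by linear programming. The next two corollaries show that neither integer variables nor arbitrarily fine rational discretizations improve this guarantee.

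**Corollary 1.** *Let $n\ge2$ and $\rho<n$. Suppose that a polynomial time algorithm maps each instance with $n$ outputs to a rational maximization MILP whose optimal value $v$ satisfies $\mathrm{OPT}/\rho\le v\le\mathrm{OPT}$. Then NP = ∃ℝ. The same holds if the guarantee is $\mathrm{OPT}\le v\le\rho\,\mathrm{OPT}$.*

*Proof.* Apply the algorithm to the instances of Theorem 1. The product system is solvable if and only if $v>1$ in the first case, and if and only if $v\ge n$ in the second. Both conditions are in NP, because a rational MILP with finite optimal value has an optimal solution of polynomial size [17]. ∎

**Corollary 2.** *For every $n\ge2$ and every positive real algebraic number $\omega$, there is an instance with rational data, $n$ outputs and $\mathrm{OPT}=n$ in which every feasible flow of profit greater than $1$ has two arc flows with ratio $\omega$. Hence the worst-case loss from restricting to rational flows is exactly the factor $n$.*

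*Proof.* Let $\sum_{r=0}^m\pi_rX^r$ be the minimal polynomial of $\omega$. Choose an interval $W\ni\omega$ that is closed, has positive rational endpoints and contains no other root. Define $\mathcal P$ by $f_1=\dots=f_m\in W$, and $\mathcal Q$ by

$$g_1=1,\qquad g_{r+1}=h_r\quad(r\in[m-1]),\qquad\pi_0+\sum_{r=1}^m\pi_rh_r=0.$$

For large $D$, the unique solution is $f_r=\omega$, $g_r=\omega^{r-1}$, $h_r=\omega^r$. The first claim follows from the construction in Theorem 1 and (7). For irrational $\omega$, rational flows thus lose a factor $n$. They never lose more, because the single-output linear programs have rational optimal solutions. ∎

**Remark 1.** These results concern flows that satisfy (1) and (2) exactly, as in the model of [6]. If the constraints may be violated by a given tolerance, then rounding a feasible flow produces a short rational certificate of approximate feasibility.

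## 5 The pooling problem with two pools

With two pools, each output has just one mixing ratio, which we use to test one multiplication. We therefore combine all $m$ multiplications into one identity of rational functions, and let every output test it at a different point. The idea is borrowed from the quadratic arithmetic programs of Gennaro, Gentry, Parno and Raykova [9]. We use partial fractions in place of their interpolating polynomials, so that the mixing ratios are positive.

For $f,g,h,w\in\mathbb R^m$, define

$$F(\tau)=\sum_{r=1}^m\frac{f_r}{\tau+r},\qquad G(\tau)=\sum_{r=1}^m\frac{g_r}{\tau+r},\qquad H(\tau)=\sum_{r=1}^m\left(\frac{h_r}{(\tau+r)^2}+\frac{w_r}{\tau+r}\right).$$

**Lemma 4.** *Let $f,g\in[1/2,2]^m$.*

1. *If $h_r=f_rg_r$ for all $r$, then $FG=H$ for some $w\in[-8m,8m]^m$.*
2. *If $F(j)G(j)=H(j)$ for $2m$ distinct positive integers $j$, then $h_r=f_rg_r$ for all $r$.*

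*Proof.* For $r\ne s$ we have $\frac1{(\tau+r)(\tau+s)}=\frac1{s-r}\big(\frac1{\tau+r}-\frac1{\tau+s}\big)$. The first claim therefore holds with

$$w_r=\sum_{s\ne r}\frac{f_rg_s+f_sg_r}{s-r}.$$

For the second, $(FG-H)\prod_r(\tau+r)^2$ is a polynomial of degree at most $2m-1$. It has $2m$ zeros, so $FG=H$. Multiplying by $(\tau+r)^2$ and letting $\tau\to-r$ gives $f_rg_r=h_r$. ∎

**Theorem 2.** *The pooling problem with two pools is ∃ℝ-complete. For every fixed $\varepsilon\in(0,1)$, it is ∃ℝ-hard to compute an $n^{1-\varepsilon}$-approximation, where $n$ is the number of outputs.*

*Proof.* Take a product system with $D=2$, and let $J=[n]$ with $n=(2m)^{\lceil1/\varepsilon\rceil}$. Pool $\ell$ has $1+m$ inputs, pool $\ell'$ has $1+4m$ other inputs, and both pools feed all outputs. Outputs have capacity $1$, all other vertices have capacity $n$, and the profit is the total flow.

Write the composition of an output as $(\alpha_0,\alpha;\ \beta_0,\beta,\gamma,\delta^+,\delta^-)$. Here $\alpha_0$ and $\beta_0$ are scalars, the other entries are vectors in $\mathbb R^m$, and $(\alpha_0,\alpha)$ corresponds to the inputs of $\ell$. Using Lemma 3, we require at output $j$ that

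$$\alpha\in\alpha_0\mathcal P,\qquad(\beta,\gamma)\in\beta_0\mathcal Q,\qquad\delta_r^++\delta_r^-\le8m\beta_0\quad(r\in[m]),\tag{8}$$

$$\alpha_0=\sum_{r=1}^m\frac{\beta_r}{j+r},\qquad\sum_{r=1}^m\frac{\alpha_r}{j+r}=\sum_{r=1}^m\left(\frac{\gamma_r}{(j+r)^2}+\frac{\delta_r^+-\delta_r^-}{j+r}\right).\tag{9}$$

The condition $\alpha\in\alpha_0\mathcal P$ stands for the inequalities of $\mathcal P$ with their right-hand sides multiplied by $\alpha_0$, and likewise for $\mathcal Q$.

Suppose that $(f,g,h)$ is a solution. Choose $w$ by Lemma 4, and let $w^+$ and $w^-$ be its positive and negative parts. Fill the two pools in proportion to the vectors

$$U=(1,f)\qquad\text{and}\qquad V=(1,g,h,w^+,w^-).$$

Set $y_{\ell j}=s_jG(j)\|U\|_1$ and $y_{\ell'j}=s_j\|V\|_1$, with $s_j>0$ chosen so that $T_j=1$. This is possible because $G(j)>0$. The composition of output $j$ is $s_j(G(j)U;V)$. It satisfies (8), and it satisfies (9) because $F(j)G(j)=H(j)$. Hence $\mathrm{OPT}=n$.

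Conversely, consider an active output $j$ of a feasible flow. If $\beta_0=0$, then (8) gives $\beta=\gamma=\delta^+=\delta^-=0$. Then (9) gives $\alpha_0=0$, and (8) gives $\alpha=0$. This is impossible, as the entries of a composition sum to $1$. So $\beta_0>0$. Since $\beta_r\ge\beta_0/2$, (9) also gives $\alpha_0>0$. Define

$$f=\alpha/\alpha_0,\qquad g=\beta/\beta_0,\qquad h=\gamma/\beta_0,\qquad w=(\delta^+-\delta^-)/\beta_0.$$

Each input feeds only one pool. By (3), these vectors are therefore determined by the flows into the pools, and they are the same for all active outputs. By (8), $f\in\mathcal P$ and $(g,h)\in\mathcal Q$. The equations (9) read $\alpha_0=\beta_0G(j)$ and $\alpha_0F(j)=\beta_0H(j)$, so $F(j)G(j)=H(j)$.

By Lemma 4, $2m$ active outputs yield a solution of the product system. If there is no solution, then $\mathrm{OPT}<2m\le n^\varepsilon$. If there is one, every $n^{1-\varepsilon}$-approximation is at least $n^\varepsilon$. ∎

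## 6 The pooling problem with one quality

In this section we omit the quality index. Some vertices will be *marked*, and we ask for a feasible flow with $T_v=C_v$ at every marked vertex. This is a special case of the decision problem: let the profit be the sum of $T_v$ over the marked vertices, and let $B$ be the sum of their capacities. Counting the flow through a pool on its incoming arcs gives arc costs in $\{0,-1,-2\}$.

To each equation $e$ of a sparse system we assign three constants.

| Type of $e$ | $d_e$ | $\mu_e$ | $S_e$ |
|---|---|---|---|
| (A) | 0 | 1/4 | 3 |
| (B) | 0 | 1/4 | 7 |
| (C) | 1 | 1/2 | 4 |

Mixing $8-\sigma$ units of quality $p$ with $\sigma$ units of quality $d_e$ gives the quality

$$\varphi_e(p,\sigma)=\frac{(8-\sigma)p+\sigma d_e}{8}.$$

We represent a variable $\xi$ by the quality $1/(2+\xi)$. The amount $\sigma$ needed to reach quality $\mu_e$ is then linear in $\xi$ if $d_e=0$, and nonlinear if $d_e=1$. This lets us express both additions and inversions by fixing a total supply.

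**Lemma 5.** *A sparse system is solvable if and only if there are real numbers $p_r$ and numbers $\sigma^+_{er},\sigma^-_{er}\in[0,8]$ such that, for every equation $e$,*

$$\varphi_e(p_r,\sigma^+_{er})\le\mu_e\le\varphi_e(p_r,\sigma^-_{er})\quad(r\in e),\qquad\sum_{r\in e}\sigma^+_{er}=\sum_{r\in e}\sigma^-_{er}=S_e.\tag{10}$$

*In that case one can choose $p_r\in[0,1]$ and $\sigma^+=\sigma^-$.*

*Proof.* Let $p=1/(2+\xi)$. If $d_e=0$ and $p>0$, then $\varphi_e(p,\cdot)$ is strictly decreasing and takes the value $\mu_e$ at

$$\sigma_e(\xi)=4-2\xi.$$

If $d_e=1$ and $0<p<1$, then $\varphi_e(p,\cdot)$ is strictly increasing and takes the value $\mu_e$ at

$$\sigma_e(\xi)=\frac{4\xi}{1+\xi}.$$

Equation $e$ is equivalent to

$$\sum_{r\in e}\sigma_e(\xi_r)=S_e.\tag{11}$$

For types (A) and (B) this is immediate. For type (C), clearing denominators turns $\frac{\xi_r}{1+\xi_r}+\frac{\xi_s}{1+\xi_s}=1$ into $\xi_r\xi_s=1$.

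Given a solution $\xi$, we may therefore take $p_r=1/(2+\xi_r)$ and $\sigma^\pm_{er}=\sigma_e(\xi_r)\in[0,3]$.

Conversely, assume (10). Each $r$ occurs in an equation $e$ of type (A), for which $(8-\sigma^-_{er})p_r\ge2$. Thus $p_r\ge1/4$, and $\xi_r:=1/p_r-2$ is at most $2$. For equations of types (A) and (B), monotonicity gives $\sigma^-_{er}\le\sigma_e(\xi_r)\le\sigma^+_{er}$. Summing over $r\in e$ gives (11), so these equations hold.

The equations of type (A) now imply $\xi_r\ge1/2$, and hence $p_r<1$, for all $r$. For equations of type (C), monotonicity gives $\sigma^+_{er}\le\sigma_e(\xi_r)\le\sigma^-_{er}$. Summing gives (11) again. ∎

An output can only bound its quality from above. The next two theorems obtain the lower bounds in (10) in different ways.

**Theorem 3.** *The pooling problem with one quality is ∃ℝ-complete, even if every vertex has in-degree and out-degree at most two. One may also require*

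$$\lambda_i\in\{0,1\},\qquad\mu_j\in\{\tfrac14,\tfrac12,\tfrac34,1\},\qquad C_v\in\{3,4,7,8\},\qquad c_a\in\{0,-1,-2\}.$$

*In particular, this case is strongly NP-hard.*

*Proof.* We reduce from sparse systems. All vertex capacities are $8$ unless stated otherwise.

*Variables.* For each variable $\xi_r$, create marked inputs $i_1,\dots,i_6$ and marked pools $\ell_1,\dots,\ell_6$. Pool $\ell_s$ is fed by $i_s$ and $i_{s+1}$, with indices modulo $6$. Odd inputs have quality $1$ and even inputs have quality $0$. These twelve vertices are at capacity if and only if, for some $p_r\in[0,1]$,

$$x_{i_s\ell_s}=8p_r,\qquad x_{i_{s+1}\ell_s}=8(1-p_r)\qquad(s\in[6]).$$

The three odd pools then have quality $p_r$, and the three even pools have quality $1-p_r$. Each pool gets its own unmarked output with bound $1$, which can absorb any surplus. Each pool will get at most one further outgoing arc.

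*Equations.* For each equation $e$, create two subnetworks.

The first has a marked input of quality $d_e$ and capacity $S_e$, which feeds two unmarked pools. For each $r\in e$ it has a marked output $j^+_{er}$ with bound $\mu_e$. One of the two pools feeds one of these outputs, and the other pool feeds the remaining one or two. Output $j^+_{er}$ has a second incoming arc, from a so far unused odd pool of variable $\xi_r$.

The second subnetwork is built in the same way, with outputs $j^-_{er}$. It uses input quality $1-d_e$, bound $1-\mu_e$ and even pools.

There are enough pools because each variable occurs in at most three equations. All in- and out-degrees are at most two.

*Correctness.* Consider a flow in which all marked vertices are at capacity. Let $\sigma^\pm_{er}$ be the flow that $j^\pm_{er}$ receives from within its subnetwork. Then $\sum_{r\in e}\sigma^\pm_{er}=S_e$. The quality at $j^+_{er}$ is $\varphi_e(p_r,\sigma^+_{er})$, and the quality at $j^-_{er}$ is $1-\varphi_e(p_r,\sigma^-_{er})$. So the flow is feasible if and only if (10) holds.

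Conversely, every solution of (10) with all $p_r\in[0,1]$ defines such a flow. The variable pool attached to $j^\pm_{er}$ sends $8-\sigma^\pm_{er}$ there, and every variable pool sends its remaining flow to its own output. Lemma 5 completes the proof. ∎

Unless P = NP, open problems 2 and 3 of [6] thus have negative answers, even when both degree bounds are imposed together.

**Theorem 4.** *The pooling problem with two inputs and one quality is ∃ℝ-complete, even if all in-degrees are at most two and all pools have out-degree at most three.*

*Proof.* Take a sparse system, and let $v_0$ and $v_1$ be inputs of quality $0$ and $1$. Create the following vertices:

- for each variable $\xi_r$, an unmarked pool $\ell_r$ of capacity $24$, fed by both inputs;
- for each equation $e$, a marked pool $\ell_e$ of capacity $S_e$, fed only by $v_{d_e}$;
- for each $e$ and $r\in e$, a marked output $j_{er}$ of capacity $8$ and bound $\mu_e$, fed by $\ell_r$ and $\ell_e$.

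Input $v_0$ is unmarked and has capacity $8|J|$. Input $v_1$ is marked and has capacity $\sum_e\sum_{r\in e}8\mu_e$.

By (1) and flow conservation,

$$\sum_j\sum_\ell p_\ell y_{\ell j}=\sum_\ell p_\ell T_\ell=T_{v_1}.\tag{12}$$

If all marked vertices are at capacity, then the right-hand side equals $\sum_j\mu_jT_j$. In a feasible flow, every inequality (2) must then be tight. So (10) holds with $p_r=p_{\ell_r}$ and $\sigma^\pm_{er}=y_{\ell_ej_{er}}$.

Conversely, take a solution of (10) with $p_r\in[0,1]$ and $\sigma^+=\sigma^-=\sigma$. Send $\sigma_{er}$ from $\ell_e$ and $8-\sigma_{er}$ from $\ell_r$ to $j_{er}$, and let $\ell_r$ draw the fraction $p_r$ of its flow from $v_1$. All inequalities (2) are tight, so $v_1$ is exactly at capacity by (12). Lemma 5 completes the proof. ∎

**Remark 2.** If input-to-output arcs are allowed and the number of qualities is unrestricted, the problem is ∃ℝ-complete with a single pool. Use one quality $r$ for each variable, together with its negative, so that an output can prescribe quality $r$ exactly. Feed the pool from $N+1$ inputs whose quality vectors are zero and $N$ times the unit vectors. The pool can then attain every $p\in[0,1]^N$. It replaces all the pools $\ell_r$ above, and it and its inputs have capacity $8|J|$. Replace $\ell_e$ by a marked input with capacity $S_e$ and quality vector $(d_e,\dots,d_e)$. Let $j_{er}$ require only that quality $r$ equals $\mu_e$. The resulting constraints are (10) with $\sigma^+=\sigma^-$.

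## 7 The pooling problem with bounded numbers of vertices and qualities

We now show that, without arc capacities, all remaining combinations of bounds lead to problems in NP. The certificates are sets of tight constraints, an idea familiar from Vavasis's proof that quadratic programming is in NP [19]. We use two known results.

- **(R)** For a fixed number of variables, real solvability of a system of polynomial equations and (strict or weak) inequalities can be decided in time polynomial in the number, degree and coefficient size of the polynomials [15].
- **(GP)** Given a fixed number of rational polynomials of degree at most two, in any number of variables, one can compute in polynomial time a finite set of common real zeros that meets every connected component of the common real zero set [10, Theorem 1.2]. The coordinates of each point are given as rational functions of a specified real root of a univariate polynomial, all of polynomial degree and bit size.

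A rational linear inequality can be tested at a point given in this form in polynomial time, by univariate sign determination [4].

**Lemma 6.** *The pooling problem is in NP if $|L|=1$. It is also in NP if $|L|$ and one of $|I|,|J|,|K|$ are bounded by a constant.*

*Proof.* With one pool, the set of active outputs is a certificate, because fixing it leaves a linear program [6, 11].

In the other cases we choose a vector $\theta$ with a bounded number of entries.

- If $|K|$ is bounded, let $\theta=(p_{\ell k})$ and use (1) and (2).
- If $|I|$ is bounded, let $\theta=(q_{i\ell})$, impose $x_{i\ell}=q_{i\ell}T_\ell$, and substitute $z_{ij}=\sum_\ell q_{i\ell}y_{\ell j}$ in (4).
- If $|J|$ is bounded, let $\theta=(t_{\ell j})$, impose $y_{\ell j}=t_{\ell j}T_\ell$, and substitute $z_{ij}=\sum_\ell x_{i\ell}t_{\ell j}$ in (4).

In each case the question becomes whether a system $E(\theta)v\le b(\theta)$ in $v=(x,y)$ is solvable for some real $\theta$. The entries of $E$ and $b$ are affine in $\theta$, and the system includes $v\ge0$.

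If it is solvable for some $\theta$, then its solution set has a vertex. That vertex is determined by a nonsingular square subsystem $E'(\theta)v=b'(\theta)$, whose row indices form the certificate. The verifier computes $\Delta=\det E'$ and $\tilde v=\operatorname{adj}(E')b'$. These are polynomials of degree at most $|A|$ in a bounded number of variables, so they can be found in polynomial time by interpolation. By (R), it can then decide whether some $\theta$ satisfies

$$\Delta(\theta)^2>0,\qquad\Delta(\theta)E(\theta)\tilde v(\theta)\le\Delta(\theta)^2b(\theta).$$

These conditions say exactly that $\tilde v/\Delta$ is defined and solves the system. ∎

**Lemma 7.** *Without capacities on pool-to-output arcs, the pooling problem is in NP if $|J|$ and one of $|I|,|K|$ are bounded by a constant.*

*Proof.* Delete pools without outgoing arcs. Use the variables $x_{i\ell}$ and proportions $t_{\ell j}\ge0$ on the pool-to-output arcs, with $\sum_jt_{\ell j}=1$. Then

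$$y_{\ell j}=t_{\ell j}\sum_ix_{i\ell},\qquad z_{ij}=\sum_\ell x_{i\ell}t_{\ell j}.$$

The only nonlinear constraints are the profit bound, the $|J|$ output capacities and the inequalities (4). All of them are quadratic. If $|K|$ is bounded, so is their number. If $|I|$ is bounded, keep the $z_{ij}$ as variables, defined by $|I||J|$ quadratic equations, so that (4) becomes linear.

After adding slack variables, the question is whether a rational polyhedron $R$ meets the common zero set $Z$ of a bounded number of quadratic polynomials.

Suppose it does, and let $\Phi$ be a face of $R$ of least dimension that meets $Z$. Then $Z\cap\Phi$ lies in the relative interior of $\Phi$. It is therefore both open and closed in $Z\cap\operatorname{aff}\Phi$, and so it contains a whole connected component of $Z\cap\operatorname{aff}\Phi$.

The certificate is the set of inequalities of $R$ that are tight on $\Phi$. Taken as equations, they define $\operatorname{aff}\Phi$. The verifier parametrizes this affine space, substitutes the parametrization into the quadratic polynomials and applies (GP). It accepts if one of the resulting points lies in $R$. It accepts the certificate just described, and it never accepts if $Z\cap R$ is empty. ∎

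**Theorem 5.** *Fix $b_I,b_L,b_J,b_K\in\{1,2,\dots\}\cup\{\infty\}$. Consider the pooling problem without arc capacities, restricted to $|I|\le b_I$, $|L|\le b_L$, $|J|\le b_J$ and $|K|\le b_K$. It is ∃ℝ-complete in each of the following cases:*

1. *$b_I\ge2$ and $b_L=b_J=\infty$;*
2. *$b_L\ge2$ and $b_I=b_J=b_K=\infty$;*
3. *$b_J\ge2$ and $b_I=b_L=b_K=\infty$.*

*In every other case it is in NP.*

*Proof.* The three cases follow from Theorems 4, 2 and 1, respectively. Suppose that none of them applies.

With one input or one output the problem is polynomial [6], and with one pool it is in NP by Lemma 6. So assume $b_I,b_L,b_J\ge2$. Since case 1 fails, $b_L$ or $b_J$ is finite.

If $b_L$ is finite, then one of $b_I,b_J,b_K$ is finite because case 2 fails, and Lemma 6 applies. If $b_L=\infty$, then $b_J$ is finite. One of $b_I,b_K$ is then finite because case 3 fails, and Lemma 7 applies. ∎

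**Remark 3.** The absence of arc capacities is used only in Lemma 7. Removing that assumption would place in NP the problem of deciding $\sum_{r=1}^s\sqrt{a_r}\le b$ for positive integers $a_r$ and $b$. To our knowledge, its membership in NP is open.

To see the connection, let $a=\sum_ra_r$. Take inputs $v_0$ and $v_1$ of quality $0$ and $1$, and $s$ pools, each joined to both inputs and to two outputs. Using arc capacities and the objective, force pool $r$ to receive exactly $a_r$ from $v_1$ and to send exactly $1$ to the first output. Give $v_0$ capacity $a^2-a$, and make all other capacities large. Give the two outputs the bounds $b^2/(sa^2)$ and $1$. The constraints on the pool throughputs are then

$$T_r\ge a_r,\qquad\sum_rT_r\le a^2,\qquad\sum_r\frac{a_r}{T_r}\le\frac{b^2}{a^2}.$$

By the Cauchy–Schwarz inequality, they imply $\sum_r\sqrt{a_r}\le b$. Conversely, if that inequality holds, they are satisfied by $T_r=a^2\sqrt{a_r}/\sum_t\sqrt{a_t}$, which is at least $a$.

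## 8 Remaining open problems

1. What is the exact complexity of the cases in Lemma 7 when pool-to-output arcs have capacities?
2. Theorems 1 and 2 use many qualities. Is approximation within some constant factor ∃ℝ-hard when the number of qualities is bounded?
3. Is the pooling problem with one quality ∃ℝ-complete on networks of bounded treewidth?
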